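\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\Prod}{Prod}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\Score}{Score}
\DeclareMathOperator{\sign}{sign}

\title{Learning from Sketches Without the Hash Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A count-min sketch with $O(k\log s)$ counters retains enough of a $k$-sparse
binary vector for a shallow network to compute an $s$-sparse linear function
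of it. Daniely, Lazic, Singer and Talwar, who proved this, asked how the sketch
affects the difficulty of learning. We show that when $s$ and the inverse
accuracy are polynomial in $k$, learning takes polynomial time for
\emph{every} data distribution, even if the learner sees only sketches and
labels and does not know the hash functions. The guarantee is agnostic, covers
linear functions and fixed-degree polynomials with polynomially bounded
weights, and does not depend on the input dimension. The sketch has the optimal
number of counters up to a constant factor. The main step uses no labels: from
the sketches of an arbitrary dataset we compute a subspace of polynomial
dimension that nearly contains each original feature. In contrast, the features
themselves cannot be recovered, even as a polynomial-size list, and least
squares over any fixed feature map needs dimension $k^{\Omega(\log k)}$.
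\end{abstract}

\section{Introduction}

Learning systems for text and other sparse data often hash their inputs before
training. An example is a binary vector $\x\in\{0,1\}^d$ with at most $k$ ones,
where $d$ may be enormous. Each active feature increments one counter in each
of $t$ hash tables of size $m$, and the model is trained on the resulting
sketch. Daniely, Lazic, Singer and Talwar~\cite{DLST} showed that little
expressive power is lost. With $m=ek$ and $t=\ln(s/\delta)$, a network with one
hidden layer computes any $s$-sparse linear function of $\x$ from the sketch
with probability $1-\delta$. For linear classifiers with a small margin
$\gamma$, this is far below the $1/\gamma^2$ dimensions needed to preserve
linear separability.

The saving has an apparent computational price. A linear function of $\x$ can
be learned by convex optimization. After sketching, it becomes a weighted sum
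of $s$ unknown conjunctions of length $t$, under a distribution about which we
know nothing. A learner who is told the hash functions, and can enumerate the
features, may simply decode. A model trained on sketches is told neither.
Searching over the conjunctions takes time $m^t$, which is $k^{\Theta(\log k)}$
already for $s=k^2$. The effect of sketching on the difficulty of learning was
left open in~\cite{DLST}. We ask:
{\it can a linear function still be learned efficiently from a sketch that is
only just large enough to represent it?}

One might try to learn the hash functions first. This is a dictionary learning
problem, and the known algorithms at this level of sparsity assume that
features occur more or less independently. Words and cross features do not.
For arbitrarily correlated data the approach fails outright, since the features
are not identifiable from the sketches (Theorem~\ref{thm:list}).

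We show that the answer is nevertheless yes. Although the features cannot be
found, a subspace of polynomial dimension that nearly contains them can, and
this makes the learning problem convex again. Our results are as follows.
\begin{itemize}
\item From the unlabeled sketches of any dataset, one can compute in polynomial
time a representation of dimension $\mathrm{poly}(k)$ in which each original
feature is a linear function, up to any prescribed inverse polynomial error
(Theorem~\ref{thm:rep}).
\item For $W,1/\eps\le \mathrm{poly}(k)$, linear functions and fixed-degree
polynomials whose coefficients have $\ell_1$ norm at most $W$ are agnostically
learnable to excess loss $\eps$ in time $\mathrm{poly}(k)$, for every
distribution and every convex Lipschitz loss (Theorem~\ref{thm:learn}). The
sketch has $m=O(k)$ and $\ln(W/\eps)+O(1)$ tables. For bounded weights this is
the sketch of~\cite{DLST} with a constant number of extra tables.
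\item No learner succeeds with $o(k\log W)$ counters. With $O(k\log W)$
counters, least squares over a feature map chosen independently of the hash
functions needs dimension $W^{\Omega(\log k)}$ (Theorem~\ref{thm:fixed}).
\end{itemize}
The algorithm is of theoretical interest only: for linear functions with
$W,1/\eps\le k^a$ it takes time $k^{O(a^2)}$, with a large hidden constant. It
assumes fully random hash functions, uses the values of the counters rather
than only their support, and does not output the compact network
of~\cite{DLST}.

\section{Related Work}

\paragraph{Sketches in Learning.}
The count-min sketch is due to Cormode and Muthukrishnan~\cite{CM}. Random
projections~\cite{ArV} and feature hashing~\cite{Wei} permit efficient learning
because they approximately preserve inner products, at the cost of a dimension
that grows as $1/\gamma^2$. Daniely et al.~\cite{DLST} avoid this cost with a
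non-linear decoder. They prove that good networks exist and generalize, and
they study training experimentally.

\paragraph{Dictionary Learning.}
A sketch is $A\x$ for an unknown, sparse, overcomplete dictionary $A$. Arora, Ge
and Moitra~\cite{AGM} recover incoherent dictionaries when the sparsity is below
the square root of the dimension. Sum-of-squares methods~\cite{BKS,MSS} reach
much higher sparsity under moment conditions on $\x$. Closest to our setting,
Arora, Bhaskara, Ge and Ma~\cite{ABGM} learn sparse dictionaries at nearly
linear sparsity in quasi-polynomial time, under independence assumptions on the
features. They enumerate small sets of coordinates that serve as signatures of
a feature, and our enumeration of partial addresses is in the same spirit.
Murray and Tanner~\cite{MT} recover a sparse binary encoder when supports are
uniformly random and the non-zero values have distinct subset sums. Ghazi,
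Panigrahy and Wang~\cite{GPW} design special random matrices that can be
recovered from sketches. Awasthi and Vijayaraghavan~\cite{AwV} allow many
examples to have arbitrary supports, provided that some have random supports
and the non-zero values are random. Hazan and Ma~\cite{HM} study improper
dictionary learning, with the aim of reconstructing $A\x$ rather than functions
of $\x$. We know of no earlier polynomial-time guarantee for arbitrary
distributions from sketches of size $k\,\mathrm{polylog}(k)$.

\paragraph{Superposition.}
The same model describes a layer of a network that stores more sparse features
than it has neurons~\cite{Elh}. Garg, Kleinberg and Peng~\cite{GKP} show that
reading all $k$-sparse inputs with linear probes takes about $k^2$ dimensions.
That result concerns the existence of a decoder. Ours concerns finding one, for
most inputs, when the encoding is unknown.

\paragraph{Learned and Fixed Features.}
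Our lower bound for fixed features uses the spectral method for dimension
bounds; see Kamath, Montasser and Srebro~\cite{KMS}. Patel~\cite{Pat} and
Barzilai~\cite{Bar} give distribution-free separations between learning and
fixed features for other problems.

\paragraph{Techniques.}
Section~\ref{sec:clean} uses an energy decrement in the style of matching
pursuit~\cite{MZ} and weak regularity~\cite{FK}, followed by the Hoeffding
decomposition~\cite{Hoe}. Section~\ref{sec:rep} builds a decision
list~\cite{Riv}, and Section~\ref{sec:learn} uses online gradient
descent~\cite{Zin} with a standard exchangeability argument.

\section{Notation}

We write $B_{d,k}=\{\x\in\{0,1\}^d:\|\x\|_0\le k\}$. For a finite set $\Omega$
of examples, vectors in $\R^\Omega$ are treated as functions, so products,
absolute values and inequalities are pointwise. Let
\[
\avg(u)=\frac1{|\Omega|}\sum_{\omega\in\Omega}u(\omega),\qquad
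\|u\|_\Omega^2=\avg(u^2).
\]
For subspaces $V_1,\dots,V_P$ of $\R^\Omega$, let $\Prod(V_1,\dots,V_P)$ be the
span of all products $\prod_{q\in I}v_q$ with $I\subseteq[P]$ and $v_q\in V_q$.
Its dimension is at most $\prod_q(1+\dim V_q)$. The symbol $\preceq$ denotes the
positive semidefinite order. By the Schur product theorem, if
$0\preceq\Sigma_j\preceq K_j$ for all $j$, then the entrywise product of the
$\Sigma_j$ is $\preceq$ that of the $K_j$.

Running times count arithmetic operations. The parameters $a$, $p$ and $P$ are
constants, and $m$ is assumed to be sufficiently large in terms of them.
Throughout,
\[
\lambda=m^{-1/200},\qquad \Lambda=\ln^3 m .
\]

\section{Sketching}\label{sec:sketch}

Let $h_1,h_2,\ldots:[d]\to[m]$ be independent, uniformly random functions.
Table $j$ of the sketch $Sk(\x)$ has $m$ buckets, and bucket $l$ holds
$\sum_{i:h_j(i)=l}x_i$. We call $(h_j(i))_j$ the \emph{address} of feature $i$.

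Fix a dataset $\x^1,\dots,\x^n\in B_{d,k}$ independently of the hash functions.
We view it by columns. Let $X_i\in\{0,1\}^n$ list the values of feature $i$ on
the $n$ examples. The learner sees only the vectors
\[
Y_{j,l}=\sum_{i:h_j(i)=l}X_i\in\R^n .
\]
The decoder of~\cite{DLST}, applied to the first $t$ tables, is
$Dec_i=\prod_{j\le t}\one[Y_{j,h_j(i)}>0]$. Always $X_i\le Dec_i$. In each table
an absent feature collides with a present one with probability at most $k/m$.
Hence for $m\ge ek$,
\begin{equation}\label{eq:dec}
\Ex\avg(Dec_i-X_i)\le e^{-t}.
\end{equation}
Computing $Dec_i$ requires the address of $i$. Our main theorem nearly matches
its accuracy without any address.

\begin{thm}\label{thm:rep}
For every integer $a\ge1$ there are constants $t_0=O(a^2)$ and $m_0$ and a
randomized algorithm with the following property. Let $m\ge\max(k,m_0)$,
$1\le t\le m$ and $n\le m^{\ln m}$, and let $\x^1,\dots,\x^n\in B_{d,k}$ be
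arbitrary. Given only their sketches with $t+t_0$ tables, the algorithm runs in
time $\mathrm{poly}(n)\,m^{O(a^2)}$ and outputs a subspace $U\subseteq\R^n$ of
dimension $m^{O(a^2)}$. For every $i\in[d]$ there are random vectors $u_i\in U$
and $\bar X_i\in\{0,1\}^n$ such that
\[
X_i\le\bar X_i\le Dec_i,\qquad \|u_i\|_\infty\le m^{2000a},\qquad
\Ex\|u_i-\bar X_i\|_{[n]}^2\le m^{-a}.
\]
In particular, if $m\ge ek$ then $\Ex\|u_i-X_i\|_{[n]}^2\le 2e^{-t}+2m^{-a}$.
Expectations are over the hash functions and the algorithm's coins.
\end{thm}

The bound on $\dim U$ depends on neither $n$ nor $d$. We will apply the theorem
with $n$ much larger than $\dim U$.

We outline the proof. There is time to guess the address of $i$ in the $t_0$
extra tables, which we call \emph{reference tables}, but not in the other $t$.
For each bucket $b$ of the first $t$ tables, consider the set $\Omega_b$ of
examples on which $b$ is empty. If $b$ belongs to the address of $i$, then $X_i$
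vanishes on $\Omega_b$. We use the guessed buckets to test for this. The test
may accept wrongly, but only when $X_i$, restricted to $\Omega_b$, is close to
a known low-dimensional subspace. Thus $X_i$ is linearly represented on every
accepted set. Outside the accepted sets $Dec_i=1$, and we predict $1$.

Each guessed bucket contains $X_i$ plus noise from other features. The test
multiplies these columns and averages over the examples. If many examples share
many features, the noise does not average out, so its predictable part must
first be subtracted. This subtraction is non-linear. It may leave a different
remnant of $X_i$ in each column, and the product of the remnants may cancel.
The remedy is that \emph{the difference of two correctly guessed columns does
not contain $X_i$}. By cleaning differences, we arrange for each remnant to
appear twice, so that it enters the product as a square.

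\section{Removing Correlations}\label{sec:clean}

This section constructs the cleaning maps. In the lemma, property (a) says that
a cleaned random column is almost uncorrelated across almost all pairs of
examples. Property (b) says that one gets nearly the same result by cleaning a
difference of two columns and adding back the cleaned second column.

\begin{lem}\label{lem:clean}
There is a randomized procedure that takes $\eta\in(0,1)$ and three tables of
columns $Z_{j,l}\in\R^\Omega$, where $j\in\{0,1,2\}$, $l\in[m]$ and
$1\le|\Omega|\le m^{\ln m}$. It reads at most $m^{9/10}$ columns, at independent
uniformly random positions $(j,l)$. It returns a subspace $V$ with
$1+\dim V\le m/\eta$, and maps $F_1,F_2:\R^\Omega\to\R^\Omega$ such that for all
$y$ and $\iota\in\{1,2\}$,
\begin{equation}\label{eq:inV}
F_\iota(y)-y\in V,\qquad \|F_\iota(y)-y\|_\infty\le m^{1/4}.
\end{equation}
Running the procedure and evaluating the maps take time
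$\mathrm{poly}(m,|\Omega|)$.

If all entries of the tables lie in $[0,\Lambda]$, then with probability at
least $1-1/m$ there exist vectors $\nu_{j,l},\delta_l\in\R^\Omega$ and a matrix
$K\in\R^{\Omega\times\Omega}$ such that, for $j\in\{1,2\}$:
\begin{enumerate}
\item[(a)] $\frac1m\sum_l\nu_{j,l}\nu_{j,l}^\top\preceq K$. The entries of $K$
and of $\nu_{j,l}$ have absolute value at most $m^{1/4}$. All but a $2\eta$
fraction of the entries of $K$ have absolute value at most $\lambda^4$.
\item[(b)] Pointwise on $\Omega$, we have $\frac1m\sum_{l'}\delta_{l'}^2\le\lambda^4$
and, for every $l'\in[m]$,
\[
\frac1m\sum_l\big|F_2(Z_{j,l}-Z_{0,l'})+F_1(Z_{0,l'})-\nu_{j,l}\big|\le\delta_{l'}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We divide all columns by $\Lambda$, and undo this at the end by replacing
$F_\iota(y)$ with $\Lambda F_\iota(y/\Lambda)$. That multiplies $\nu$ and
$\delta$ by $\Lambda$, and $K$ by $\Lambda^2$. Set
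\[
\tau=1/\lfloor m^{1/40}\rfloor,\qquad M=\tau^{-3},\qquad \Delta=2\tau^{-4},
\qquad A=\tau^{-10},\qquad N=\tau^{-21}.
\]
Let $\mathcal Z$ be the distribution of $\pm Z_{j,l}$ with the sign, $j$ and $l$
uniform. Let $Z^1,\dots,Z^A$ be independent draws from $\mathcal Z$, and put
$S=A^{-1/2}(Z^1+\dots+Z^A)$. Write $\clip(u)=\max(-M,\min(M,u))$.

\paragraph{The residuals.}
For each example $\omega$ we maintain a function $\xi_\omega:\R^\Omega\to\R$,
initially $\xi_\omega(y)=y(\omega)$. Define
\[
\psi_\omega=\clip\circ\,\xi_\omega,\qquad
K_0(\omega,\omega')=\Ex\big[\psi_\omega(S)\psi_{\omega'}(S)\big].
\]
Initially all examples are active. We perform $\tau^{-2}+1$ rounds of the
following steps.
\begin{enumerate}
\item Let $\hat K$ be the empirical estimate of $K_0$ from $N$ fresh copies of
$S$. Call $\omega,\omega'\in\Omega$ adjacent if $|\hat K(\omega,\omega')|>2\tau$.
An example may be adjacent to itself.
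\item Freeze, permanently, every active example that has fewer than
$\eta|\Omega|$ neighbors in $\Omega$.
\item Choose a set of \emph{landmarks} in $\Omega$ such that every remaining
active example has an adjacent landmark. Some vertex is always adjacent to an
$\eta$ fraction of the uncovered active examples, so the greedy choice uses at
most $1+\eta^{-1}\ln|\Omega|$ landmarks.
\item Simultaneously for all active $\omega$, take an adjacent landmark $\ell$
and set
\[
\xi_\omega\leftarrow\xi_\omega-\tau\sign(\hat K(\omega,\ell))\,\psi_\ell .
\]
\end{enumerate}
For each round and each of its landmarks $\ell$, form the vector whose entry at
$\omega$ is $\sign(\hat K(\omega,\ell))$ if $\omega$ used $\ell$ in that round,
and $0$ otherwise. Let $V$ be the span of these vectors. Then
$1+\dim V\le m/\eta$. The final map $\xi=(\xi_\omega)_\omega$ is odd and can be
evaluated round by round. The map $\xi^\circ(y)=\xi(y)-y$ satisfies
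\begin{equation}\label{eq:xi}
\xi^\circ(y)\in V,\qquad \|\xi^\circ(y)\|_\infty\le(\tau^{-2}+1)\tau M\le\Delta .
\end{equation}

\paragraph{The maps.}
For $\iota\in\{1,2\}$ define
\[
\bar F_\iota(y)=y+\sqrt A\;\Ex\,\xi^\circ\!\left(\frac{y+Z^{\iota+1}+\dots+Z^A}{\sqrt A}\right).
\]
Since $\mathcal Z$ is symmetric, these maps are odd, and
\begin{equation}\label{eq:cond}
\bar F_1(Z^1)=\sqrt A\,\Ex[\xi(S)\mid Z^1],\qquad
\bar F_2(Z^1+Z^2)=\sqrt A\,\Ex[\xi(S)\mid Z^1,Z^2].
\end{equation}
We obtain $F_\iota$ by replacing the expectation with an average over $N$ fresh
samples, using the same samples for all $y$. Now \eqref{eq:inV} follows from
\eqref{eq:xi} and $\Lambda\sqrt A\Delta\le m^{1/4}$. The number of columns read
is at most $(\tau^{-2}+3)NA\le m^{9/10}$.

Each entry of $\hat K$, and each entry of $F_\iota(y)-y$, is an average of $N$
independent terms bounded by $2\tau^{-9}$. By Hoeffding's inequality it is
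within $\tau$ of its mean except with probability $2e^{-1/(8\tau)}$. We take a
union bound over $m^{O(\ln m)}$ events. With probability at least $1-1/m$, all
entries of $\hat K-K_0$ in all rounds are at most $\tau$ in absolute value, and
$\|F_\iota(y)-\bar F_\iota(y)\|_\infty\le\tau$ whenever $y$ is a column or a
difference of two columns. Assume this from now on, and assume that the scaled
columns have entries in $[0,1]$.

\paragraph{Every example freezes.}
Consider the Huber function
\[
\hub(u)=\tfrac12\clip(u)^2+M|u-\clip(u)|\le\tfrac12u^2 .
\]
Its derivative is $\clip$, so $\hub(u+v)\le\hub(u)+v\clip(u)+v^2/2$. The
potential $\Ex\hub(\xi_\omega(S))$ is initially at most $1/2$. While all
potentials are at most $1/2$, we have $K_0(\ell,\ell)\le1$, so an update lowers
the potential of $\omega$ by at least
\[
\tau|K_0(\omega,\ell)|-\tau^2/2\ \ge\ \tau^2/2 .
\]
Hence the potentials stay at most $1/2$, each example is updated at most
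$\tau^{-2}$ times, and all are frozen at the end. For the final functions,
writing $\chi_\omega=\xi_\omega-\psi_\omega$, we get
\begin{equation}\label{eq:excess}
|K_0(\omega,\omega')|\le1,\qquad \Ex|\chi_\omega(S)|\le\frac1{2M}.
\end{equation}
Suppose that finally $|K_0(\omega,\omega')|>3\tau$, and that $\omega$ was frozen
no earlier than $\omega'$. Both functions were already final in the round in
which $\omega$ was frozen, so $\omega'$ was one of its fewer than $\eta|\Omega|$
neighbors in that round. Thus all but a $2\eta$ fraction of the entries of $K_0$
are at most $3\tau$ in absolute value.

\paragraph{Property (a).}
Let $f$ be a symmetric function of $Z^1,\dots,Z^A$ with mean zero. Put
$f_1(Z^1)=\Ex[f\mid Z^1]$ and
$f_2(Z^1,Z^2)=\Ex[f\mid Z^1,Z^2]-f_1(Z^1)-f_1(Z^2)$. Orthogonality of the
Hoeffding decomposition gives
\begin{equation}\label{eq:hoeff}
A\,\Ex f_1^2+\binom A2\Ex f_2^2\le\Ex f^2 .
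\end{equation}
Every odd function of $S$ qualifies. Define
$\nu(Z^1)=\sqrt A\,\Ex[\psi(S)\mid Z^1]$ and $\nu_{j,l}=\nu(Z_{j,l})$. Applying
\eqref{eq:hoeff} to $f=z^\top\psi(S)$ for each $z\in\R^\Omega$ shows that
$\Ex[\nu(Z^1)\nu(Z^1)^\top]\preceq K_0$. A uniform column of a single table has
density at most $6$ with respect to $\mathcal Z$, so we may take $K=6K_0$.
Property (a) follows after rescaling, since $\Lambda\sqrt AM$ and $6\Lambda^2$
are at most $m^{1/4}$, and $18\Lambda^2\tau\le m^{-1/50}=\lambda^4$.

\paragraph{Property (b).}
By \eqref{eq:cond}, $\bar F_1=\nu+\zeta$ on the support of $\mathcal Z$, where
$\zeta(Z^1)=\sqrt A\,\Ex[\chi(S)\mid Z^1]$. Fix $\omega$ and let
\[
G=A^{-1/2}\big(\sign\zeta_\omega(Z^1)+\dots+\sign\zeta_\omega(Z^A)\big).
\]
Then $\Ex|\zeta_\omega(Z^1)|=\Ex[\chi_\omega(S)G]$. The summands of $G$ are
independent, symmetric and bounded by $1$, so $\Ex G^4\le3$ and
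$\Ex G^8\le105$. Since $|\chi_\omega(S)|\le|S(\omega)|+\Delta$, we have
$\Ex[|\chi_\omega(S)|G^4]\le\sqrt{105}+3\Delta\le4\Delta$. By H\"older's
inequality and \eqref{eq:excess},
\[
\Ex|\zeta_\omega(Z^1)|
\le\big(\Ex|\chi_\omega(S)|\big)^{3/4}\big(\Ex[|\chi_\omega(S)|G^4]\big)^{1/4}
\le(2M)^{-3/4}(4\Delta)^{1/4}\le\tau .
\]
Next let $Q(Z,Z')=\bar F_2(Z+Z')-\bar F_1(Z)-\bar F_1(Z')$. Its entry at
$\omega$ is $\sqrt A f_2(Z,Z')$ for $f=\xi_\omega^\circ(S)$. By \eqref{eq:xi}
and \eqref{eq:hoeff}, for independent $Z,Z'\sim\mathcal Z$,
\[
\Ex\,Q_\omega(Z,Z')^2\le\frac{2\Delta^2}{A-1}\le16\tau^2 .
\]
Since $\bar F_1$ is odd,
$\bar F_2(Z-Z')+\bar F_1(Z')=\nu(Z)+\zeta(Z)+Q(Z,-Z')$. Replacing $\bar F_\iota$
by $F_\iota$ changes each entry of the left side by at most $2\tau$. Using the
density bound again, the displayed inequality in (b) holds with
\[
\delta_{l'}=6\big(3\tau+\Ex_{Z\sim\mathcal Z}|Q(Z,-Z_{0,l'})|\big),
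\]
and $\frac1m\sum_{l'}\delta_{l'}^2\le6(42\tau)^2$. After rescaling by
$\Lambda^2$ this is at most $\lambda^4$.
\end{proof}

\section{Testing for a Feature}\label{sec:test}

Fix an odd integer $P$. The test takes $3P$ tables of columns
$Y_{q,j,l}\in\R^\Omega$, arranged in triples indexed by $q\in[P]$, with
$j\in\{0,1,2\}$. It applies Lemma~\ref{lem:clean} with $\eta=m^{-5P}$ to each
triple, obtaining $V_q,F_{q,1},F_{q,2}$. It outputs the subspace
\[
\mathcal V=\Prod(V_1,\dots,V_P),\qquad \dim\mathcal V\le m^{6P^2}.
\]
It also examines every candidate address $\mathbf l=(l_{q,j})\in[m]^{3P}$.
Writing $Y_{q,j}$ for the column that $\mathbf l$ selects in table $(q,j)$, it
computes
\[
\tilde Y_{q,j}=F_{q,2}(Y_{q,j}-Y_{q,0})+F_{q,1}(Y_{q,0})\quad(j=1,2),\qquad
\Score(\mathbf l)=\avg\prod_{q=1}^P\big(\lambda^2+\tilde Y_{q,1}\tilde Y_{q,2}\big).
\]
It declares $\mathbf l$ \emph{quiet} if $\Score(\mathbf l)\le2\lambda^{2P}$.

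In the next lemma, both the feature $c$ and the background $Z$ are arbitrary.
Only the address is random.

\begin{lem}\label{lem:test}
Let $1\le|\Omega|\le m^{\ln m}$. Fix $c\in\{0,1\}^\Omega$ and columns
$Z_{q,j,l}\in[0,\Lambda]^\Omega$. Let $T$ be uniform in $[m]^{3P}$, and run the
test on $Y_{q,j,l}=Z_{q,j,l}+\one[l=T_{q,j}]\,c$. With probability at least
$1-24P\lambda$, both of the following hold.
\begin{enumerate}
\item[(i)] If $c=0$, then $T$ is quiet.
\item[(ii)] If $T$ is quiet, then some $v\in\mathcal V$ satisfies
$\|v\|_\infty\le m^P$ and $\|v-c\|_\Omega^2\le4(16\lambda)^P$.
\end{enumerate}
\end{lem}

\begin{proof}
Imagine running the procedure of Lemma~\ref{lem:clean} on $Z$ instead of $Y$,
with the same coins. The outputs are the same unless it reads a position
selected by $T$, which has probability at most $Pm^{-1/10}$. We may therefore
analyze the score using the outputs computed from $Z$, which are independent of
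$T$. Except with probability $P/m$, properties (a) and (b) hold for all triples.
Fix such outputs. From now on only $T$ is random.

Write $Z_{q,j}$ for the column of $Z$ selected by $T_{q,j}$. Write $\nu_{q,j}$
and $\delta_q$ for the vectors of Lemma~\ref{lem:clean} selected by $T_{q,j}$
and $T_{q,0}$ respectively, and $K_q$ for the matrix. Since
$Y_{q,j}-Y_{q,0}=Z_{q,j}-Z_{q,0}$ at the address $T$, we have
\[
\tilde Y_{q,j}=c_q+\nu_{q,j}+\kappa_{q,j},
\]
where
\begin{align*}
c_q&=F_{q,1}(Z_{q,0}+c)-F_{q,1}(Z_{q,0}),\\
\kappa_{q,j}&=F_{q,2}(Z_{q,j}-Z_{q,0})+F_{q,1}(Z_{q,0})-\nu_{q,j}.
\end{align*}
The remnant $c_q$ is the same for $j=1$ and $j=2$, and depends only on
$T_{q,0}$. By \eqref{eq:inV}, $c-c_q\in V_q$ and $|c-c_q|\le2m^{1/4}$. Also
$|\kappa_{q,j}|\le4m^{1/4}$, and property (b) gives
\begin{equation}\label{eq:kappa}
\Ex\big[|\kappa_{q,j}|\;\big|\;T_{q,0}\big]\le\delta_q,\qquad
\Ex\,\delta_q^2\le\lambda^4 .
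\end{equation}
Put $\pi_q=\lambda^2+c_q^2$ and $\mu=\avg\prod_q\pi_q$, so that
$\mu\ge\lambda^{2P}$. We show that the score is within a constant factor of
$\mu$.

\paragraph{Expanding the score.}
Each factor $\lambda^2+\tilde Y_{q,1}\tilde Y_{q,2}$ is the sum of $\pi_q$ and
eight other products. The full product is thus a sum of $9^P$ terms, one of
which is $\prod_q\pi_q$. Each other term has the form
$f\prod_{(q,j)\in J}\nu_{q,j}$, where $J\subseteq[P]\times\{1,2\}$ and $f$
collects the factors of type $\pi$, $c$ and $\kappa$. The vector $f$ does not
depend on the $T_{q,j}$ with $(q,j)\in J$, and $\|f\|_\infty\le m^P$. Let
$\Ex_J$ average over these coordinates of $T$. By independence, property (a)
and the Schur product theorem,
\begin{align*}
\Ex_J\Big(\avg\Big(f\prod_{J}\nu_{q,j}\Big)\Big)^2
&\le\frac1{|\Omega|^2}\sum_{\omega,\omega'}f(\omega)f(\omega')
\prod_{(q,j)\in J}K_q(\omega,\omega')\\
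&\le\lambda^{4|J|}(\avg|f|)^2+2P\eta\,m^{2P+P/2}.
\end{align*}
The last summand is at most $m^{-2P}$. Hence
\[
\Ex_J\Big|\avg\Big(f\prod_J\nu_{q,j}\Big)\Big|\le\lambda^{2|J|}\avg|f|+m^{-P}.
\]
Now average over the remaining $T_{q,j}$ with $j\ne0$, using \eqref{eq:kappa}.
In effect each $\nu_{q,j}$ has been replaced by $\lambda^2$, and each
$\kappa_{q,j}$ by $\delta_q$. With $\rho_q=\lambda^2+\delta_q$, summing over the
terms gives
\begin{equation}\label{eq:dev}
\Ex\big[|\Score(T)-\mu|\;\big|\;(T_{q,0})_q\big]
\le\avg\prod_q\big(\pi_q+2|c_q|\rho_q+\rho_q^2\big)-\mu+9^Pm^{-P}.
\end{equation}

\paragraph{The relative error.}
Let $E_q=2\rho_q^2/\lambda$. It depends only on $T_{q,0}$, and
$\Ex E_q\le8\lambda^3$ pointwise by \eqref{eq:kappa}. Since
$2|c_q|\rho_q\le\lambda c_q^2+\rho_q^2/\lambda$,
\[
\prod_q\big(\pi_q+2|c_q|\rho_q+\rho_q^2\big)
\le(1+\lambda)^P\sum_{I\subseteq[P]}\prod_{q\in I}E_q\prod_{q\notin I}\pi_q .
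\]
For each $I$ we have $\mu\ge\lambda^{2|I|}\avg\prod_{q\notin I}\pi_q$. This lower
bound does not depend on the $T_{q,0}$ with $q\in I$. Averaging over those
coordinates first, we obtain
\[
\Ex\Big[\frac1\mu\avg\Big(\prod_{q\in I}E_q\prod_{q\notin I}\pi_q\Big)\Big]
\le(8\lambda)^{|I|}.
\]
Dividing \eqref{eq:dev} by $\mu$ and taking expectations yields
\[
\Ex\frac{|\Score(T)-\mu|}\mu
\le(1+\lambda)^P(1+8\lambda)^P-1+9^Pm^{-P}\lambda^{-2P}\le11P\lambda .
\]
By Markov's inequality, $\mu/2\le\Score(T)\le3\mu/2$ except with probability
$22P\lambda$. Together with the two earlier events, the failure probability is
at most $24P\lambda$.

\paragraph{The two conclusions.}
If $c=0$ then every $c_q$ is zero and $\mu=\lambda^{2P}$, which gives (i). For
(ii), suppose that $T$ is quiet, so that $\mu\le4\lambda^{2P}$. Let
\[
\Maj(z_1,\dots,z_P)=\sum_{|I|>P/2}\ \prod_{q\in I}z_q\prod_{q\notin I}(1-z_q),
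\qquad v=\Maj(c-c_1,\dots,c-c_P).
\]
Then $v\in\mathcal V$ and $\|v\|_\infty\le2^P(1+2m^{1/4})^P\le m^P$. Put
$\beta_q=\sqrt{\pi_q}/\lambda\ge1$, so that $|c_q|\le\lambda\beta_q$ and
$1+|c_q|\le2\beta_q$. As $P$ is odd,
$\Maj(1-z_1,\dots,1-z_P)=1-\Maj(z_1,\dots,z_P)$. Therefore, both where $c=0$ and
where $c=1$,
\[
|v-c|\le\sum_{|I|>P/2}\ \prod_{q\in I}|c_q|\prod_{q\notin I}(1+|c_q|)
\le4^P\lambda^{P/2}\prod_q\beta_q .
\]
Finally $\avg\prod_q\beta_q^2=\mu/\lambda^{2P}\le4$, and (ii) follows.
\end{proof}

\section{Representing the Features}\label{sec:rep}

We now assemble the tests into the algorithm of Theorem~\ref{thm:rep}. Set
\[
P=400(a+3)+1,\qquad R=800(a+3),\qquad t_0=3PR,
\]
and split the $t_0$ reference tables into $R$ groups of $3P$.
\begin{enumerate}
\item For each bucket $b=(j,l)$ with $j\le t$, let
$\Omega_b=\{\omega\in[n]:Y_{j,l}(\omega)=0\}$. Discard $b$ if $\Omega_b$ is empty.
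\item For each remaining $b$ and each group $r$, restrict the group's tables to
$\Omega_b$ and run the test with fresh coins. Let $\mathcal V_{b,r}$ be its
subspace.
\item For each guess $\mathbf l\in[m]^{t_0}$, \emph{accept} $b$ if at least half
of the $R$ tests on $\Omega_b$ declare their part of $\mathbf l$ quiet. Assign
each example to the first accepted $b$, in a fixed order, whose set $\Omega_b$
contains it. Let $\Gamma_b$ be the set of examples assigned to $b$, and
$\Gamma_*$ the set of unassigned examples. Define
\[
U(\mathbf l)=\mathrm{span}\Big(\{\one_{\Gamma_*}\}\cup
\{\one_{\Gamma_b}v:\ b\text{ accepted},\ r\in[R],\ v\in\mathcal V_{b,r}\}\Big).
\]
\item Output $U=\sum_{\mathbf l}U(\mathbf l)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
There are at most $mt\le m^2$ buckets $b$, so
$\dim U\le m^{t_0}(1+Rm^{2+6P^2})=m^{O(a^2)}$. The bound on the running time
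follows in the same way.

Fix $i$. Condition on $h_1,\dots,h_t$, and on the values of the reference hash
functions at all features other than $i$. This fixes the sets $\Omega_b$ and the
reference tables $Z$ of the dataset with feature $i$ deleted. The reference
address $T\in[m]^{t_0}$ of $i$ is still uniform. Since $k\le m$, the probability
that some entry of $Z$ exceeds $\Lambda$ is at most
\[
nt_0m\binom{k}{\lceil\Lambda\rceil}m^{-\lceil\Lambda\rceil}
\le\frac{nt_0m}{\lceil\Lambda\rceil!}\le m^{-a-1}.
\]
Otherwise Lemma~\ref{lem:test} applies to every test, with $c$ the restriction
of $X_i$ to $\Omega_b$. Say that a test \emph{fails} if (i) or (ii) is violated.
For fixed $b$ the $R$ tests are independent, so the probability that at least
half of them fail is at most
\[
2^R(24P\lambda)^{R/2}\le m^{-a-3}.
\]
Thus, except with total probability $2m^{-a-1}$, fewer than half of the tests
fail for every $b$. In the exceptional case take $u_i=0$ and $\bar X_i=X_i$.

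In the remaining case consider the guess $\mathbf l=T$. If $b=(j,h_j(i))$ with
$j\le t$, then $X_i$ vanishes on $\Omega_b$. So either $\Omega_b$ is empty or, by
(i), $b$ is accepted. It follows that $\one_{\Gamma_*}\le Dec_i$. For every
accepted $b$, some test that did not fail was quiet. By (ii) there are $r$ and
$v_b\in\mathcal V_{b,r}$ with $\|v_b\|_\infty\le m^P$ and
\[
\|v_b-X_i\|_{\Omega_b}^2\le4(16\lambda)^P\le m^{-a-3}.
\]
Define
\[
u_i=\one_{\Gamma_*}+\sum_{b\text{ accepted}}\one_{\Gamma_b}v_b\ \in U(T),
\qquad \bar X_i=\max(X_i,\one_{\Gamma_*}).
\]
Then $X_i\le\bar X_i\le Dec_i$ and $\|u_i\|_\infty\le m^P\le m^{2000a}$. The
difference $u_i-\bar X_i$ vanishes on $\Gamma_*$ and equals $v_b-X_i$ on
$\Gamma_b\subseteq\Omega_b$. Hence
$\|u_i-\bar X_i\|_{[n]}^2\le m^2\cdot m^{-a-3}$. Including the exceptional case,
the expectation is at most $3m^{-a-1}\le m^{-a}$. The last claim of the theorem
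follows from \eqref{eq:dec}.
\end{proof}

\section{Learning Linear Functions and Polynomials}\label{sec:learn}

Let $\mathcal G_{p,W}$ be the class of polynomials
$g(\x)=\sum_{I}w_I\prod_{i\in I}x_i$ of degree at most $p$ with
$\sum_I|w_I|\le W$. Let $\ell(z,y)\ge0$ be a loss that is convex and
$1$-Lipschitz in $z$, with efficiently computable subgradients. Examples are
the hinge, logistic and absolute losses. Once $U$ is known, learning reduces to
a convex problem.

\begin{thm}\label{thm:learn}
For all integers $a,p\ge1$ there are constants $t_0,m_0,C$ and a randomized
learner with the following property. Let $m\ge\max(ek,m_0)$, $1\le W\le m^a$,
$m^{-a}\le\eps\le1$ and $t=\lceil\ln(3pW/\eps)\rceil$. Let $\mathcal D$ be any
distribution of pairs $(\x,y)$ with $\x\in B_{d,k}$. The learner receives at
most $m^C$ independent examples $(Sk(\x),y)$, all sketched with the same $t+t_0$
unknown random hash functions. It returns a predictor $\hat g$ such that
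\[
\Ex\,\ell\big(\hat g(Sk(\x)),y\big)\le
\inf_{g\in\mathcal G_{p,W}}\Ex\,\ell(g(\x),y)+\eps .
\]
The first expectation is over the hash functions, the training examples, the
learner's coins and a fresh $(\x,y)\sim\mathcal D$. Training and prediction take
time $m^C$. For $p=1$, both $t_0$ and $C$ are $O(a^2)$.
\end{thm}

\begin{proof}
Set $a_1=4a+2$ and $a_j=a_1+4000(a_1+\dots+a_{j-1})$ for $2\le j\le p$. Given
$n$ sketches, apply Theorem~\ref{thm:rep} with each parameter $a_j$ to get $U_j$.
All $p$ runs use the same tables, and $t_0$ is the largest number of reference
tables that any of them needs. Let $U=\Prod(U_1,\dots,U_p)$. Its dimension is at
most some $D=m^{O(1)}$ that does not depend on $n$. Put
\[
H=Wm^{2000(a_1+\dots+a_p)},\qquad n=\lceil9H^2D/\eps^2\rceil .
\]
For large $m$ we have $n\le m^{\ln m}$ and $t\le m$, as required.

We first approximate $g\in\mathcal G_{p,W}$ on the sample. For a monomial
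$x_{i_1}\cdots x_{i_q}$ with $q\le p$, let $u^{(j)}\in U_j$ and $\bar X^{(j)}$
be the vectors that the $j$th run provides for feature $i_j$. Telescoping gives
\[
\Big|\prod_ju^{(j)}-\prod_jX_{i_j}\Big|\le
\sum_j\Big(\prod_{j'<j}\|u^{(j')}\|_\infty\Big)|u^{(j)}-\bar X^{(j)}|
+\sum_j(Dec_{i_j}-X_{i_j}).
\]
Now $\Ex\avg|u^{(j)}-\bar X^{(j)}|\le m^{-a_j/2}$. By the choice of $a_j$ and by
\eqref{eq:dec}, the right side has expected average at most
$pm^{-2a-1}+pe^{-t}$. Summing over the monomials of $g$, we get $u\in U$ with
$\|u\|_\infty\le H$ and
\begin{equation}\label{eq:approx}
\Ex\,\frac1n\sum_{\omega=1}^n|u(\omega)-g(\x^\omega)|
\le W\big(pm^{-2a-1}+pe^{-t}\big)\le\frac{2\eps}3 .
\end{equation}

Choose a basis of $U$ that is orthonormal for $\|\cdot\|_{[n]}$, and let
$\phi_\omega$ list the values of the basis vectors at $\omega$. Then
$\sum_\omega\|\phi_\omega\|_2^2\le nD$, and
$u(\omega)=\langle\theta^*,\phi_\omega\rangle$ for some $\theta^*$ with
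$\|\theta^*\|_2\le H$. Run online gradient descent on the losses
$\theta\mapsto\ell(\langle\theta,\phi_\omega\rangle,y^\omega)$ for
$\omega=1,\dots,n$, starting at $0$ with step size $\alpha=H/\sqrt{nD}$. Its
predictions $z_\omega$ satisfy the usual regret bound~\cite{Zin},
\[
\sum_\omega\big(\ell(z_\omega,y^\omega)-\ell(u(\omega),y^\omega)\big)
\le\frac{\|\theta^*\|_2^2}{2\alpha}+\frac\alpha2\sum_\omega\|\phi_\omega\|_2^2
\le H\sqrt{nD}\le\frac{n\eps}3 .
\]
With \eqref{eq:approx} and the Lipschitz property, this gives
$\Ex\frac1n\sum_\omega\ell(z_\omega,y^\omega)\le\Ex\,\ell(g(\x),y)+\eps$.

The prediction $z_\omega$ depends on all $n$ sketches, but only on the labels
$y^1,\dots,y^{\omega-1}$. The learner stores its sample and a uniform index
$\omega\in[n]$. Given a test sketch, the predictor substitutes it for the
$\omega$th training sketch, carries out the computation above, and outputs
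$z_\omega$. The modified sample is again independent and identically
distributed. So the expected test loss is exactly
$\Ex\frac1n\sum_\omega\ell(z_\omega,y^\omega)$.
\end{proof}

In particular, the improvement over $1/\gamma^2$ dimensions that
motivated~\cite{DLST} is available to an efficient learner. The weight vector
need not be sparse.

\begin{cor}
Fix $a$ and let $k^{-a}\le\gamma,\eps\le1$ with $k$ sufficiently large. Suppose
that $y\in\{\pm1\}$, and that some $\w$ with $\|\w\|_2\le1$ satisfies
$y\,\w^\top\x\ge\gamma$ almost surely. From sketches with
$O(k\log\frac k{\gamma\eps})$ counters and unknown hash functions, one can learn
a classifier with expected error at most $\eps$ in time $\mathrm{poly}(k)$.
\end{cor}
\begin{proof}
Zero out the coordinates with $|w_i|<\gamma/(2k)$. The margin remains at least
$\gamma/2$, and the $\ell_1$ norm becomes at most $2k/\gamma$. Scaling by
$2/\gamma$ gives a linear function with zero hinge loss and
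$W=4k/\gamma^2$. Apply Theorem~\ref{thm:learn} with $m=\lceil ek\rceil$, and take
the sign of the prediction.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

We now show that the sketch cannot be much smaller, that the representation
must depend on the data, and that a subspace cannot be replaced by a list. All
three facts come from one calculation. In this section $t$ is the total number
of tables.

Let $\mathbb P_0$ be the law of the sketch of $k$ features with independent
uniform addresses. For $T\in[m]^t$, let $\mathbb P_T$ be the law when one of the
$k$ addresses is fixed to be $T$. Under $\mathbb P_0$ the tables are independent
and multinomial. Writing $y_{j,l}$ for the counters, the likelihood ratios and
their inner products in $L^2(\mathbb P_0)$ are
\begin{equation}\label{eq:gram}
L_T=\frac{d\mathbb P_T}{d\mathbb P_0}=\prod_{j=1}^t\frac{m\,y_{j,T_j}}k,\qquad
\langle L_T,L_{T'}\rangle=\prod_{j=1}^t\Big(1-\frac1k+\frac mk\one[T_j=T'_j]\Big).
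\end{equation}

Call the first $s$ features relevant, and define a distribution $\mathcal D_s$
as follows. With probability $1/2$, the vector $\x$ consists of $k$ uniformly
random irrelevant features. Otherwise it consists of $k-1$ such features and one
uniformly random relevant feature. For $\w\in\{\pm1\}^s\times\{0\}^{d-s}$,
predicting $0$ for $\w^\top\x$ has squared error $1/2$.

\begin{thm}\label{thm:fixed}
Let $k,m\ge2$, and let $d$ be sufficiently large in terms of $k,m,t,s$. Let
$\Phi$ be a $D$-dimensional space of functions of the sketch, possibly random
but independent of the hash functions. Suppose that for every
$\w\in\{\pm1\}^s\times\{0\}^{d-s}$,
\[
\Ex\,\min_{u\in\Phi}\ \Ex_{\x\sim\mathcal D_s}\big(u(Sk(\x))-\w^\top\x\big)^2\le\frac14 .
\]
Then $mt\ge k\ln(s/3)$. Moreover, if $mt\le\rho k\ln s$ with $\rho\ge1$, then
\[
D\ge(s/9)^{\ln k/(2\ln(2\rho))}.
\]
\end{thm}

\begin{proof}
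Let $T^i$ be the address of relevant feature $i$. Consider the ideal
distribution in which, with probability $1/2$, no relevant feature is present
and the sketch has law $\mathbb P_0$, and with probability $1/(2s)$, feature $i$
is present and the sketch has law $\mathbb P_{T^i}$. As $d\to\infty$, the
empirical distribution of the irrelevant addresses tends to uniform. So for
large $d$, with probability at least $0.9$ over these addresses and whatever the
$T^i$, every outcome has at least $0.9$ times its ideal probability. The
expected minimum error under the ideal distribution is therefore at most
$1/(4\cdot0.81)<1/3$.

Fix $\Phi$, and let $\Pi$ be the orthogonal projection onto $\Phi$ in
$L^2(\mathbb P_0)$. Under the ideal distribution, the projection of $x_i$ onto
$\Phi$ has squared norm
\[
\sup_{u\in\Phi}\frac{(\Ex\,x_iu)^2}{\Ex\,u^2}
\le\sup_{u\in\Phi}\frac{\langle L_{T^i},u\rangle^2/(4s^2)}{\langle u,u\rangle/2}
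=\frac{\|\Pi L_{T^i}\|^2}{2s^2}.
\]
Averaging over uniform signs $\w$ removes the cross terms. So the average
minimum error is at least $\frac12-\frac1{2s}\Ex_T\|\Pi L_T\|^2$. Hence
$\Ex_T\|\Pi L_T\|^2\ge s/3$ for some choice of $\Phi$.

The left side is at most the sum of the $D$ largest eigenvalues of the operator
$\Ex_T[L_T\otimes L_T]$. Its non-zero eigenvalues are those of the matrix
$m^{-t}(\langle L_T,L_{T'}\rangle)_{T,T'}$. By \eqref{eq:gram}, this is the
$t$th tensor power of an $m\times m$ matrix with eigenvalues
$1,1/k,\dots,1/k$. By H\"older's inequality, for every $\beta\ge0$,
\[
\frac s3\le\Big(D^\beta\big(1+(m-1)k^{-1-\beta}\big)^t\Big)^{1/(1+\beta)}
\le D^\beta\exp\big(mt/k^{1+\beta}\big).
\]
Taking $\beta=0$ gives the first claim. Taking $k^\beta=2\rho$ gives
$D^\beta\ge\sqrt s/3$, which is the second.
\end{proof}

The first claim applies to every predictor, since $\Phi$ may contain all
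functions. For the second, take $s=k^a$, $m=\lceil ek\rceil$ and $t=O(\log s)$.
Then polynomial features, random features and every other fixed map need
dimension $k^{\Omega(\log k)}$. With a suitable $t=O(\log s)$, the subspace of
Theorem~\ref{thm:rep} has polynomial dimension and fits each of these targets
with inverse polynomial squared error.

\begin{thm}\label{thm:list}
Let $m=\lceil ek\rceil$, $n=m$, $t\le m^{1/3}$ and $d\ge nk$. Suppose that an
algorithm, of any running time, maps the sketches of $n$ vectors to a list of at
most $L$ columns. If for every dataset the list contains $X_1$ with probability
at least $1/2$, then $L\ge k^{\Omega(\log k)}$.
\end{thm}

\begin{proof}
Let $r=\lfloor\frac14\log_2m\rfloor$. For each $r$-subset $I\subseteq[n]$,
consider a dataset in which every example has exactly $k$ features, feature $1$
occurs exactly on $I$, and no other feature occurs twice. The likelihood ratio
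of its sketches with respect to $\mathbb P_0^{\otimes n}$ is
$\Ex_T\prod_{\omega\in I}L_T(Sk(\x^\omega))$. By \eqref{eq:gram}, its second
moment is
\[
\Ex_{T,T'}\langle L_T,L_{T'}\rangle^r\le(1+4^r/m)^t=1+o(1).
\]
So for every $I$ the sketches are within $o(1)$ of $\mathbb P_0^{\otimes n}$ in
total variation. On an input drawn from $\mathbb P_0^{\otimes n}$, the list
therefore contains each $\one_I$ with probability $1/2-o(1)$. Hence
$L\ge(\frac12-o(1))\binom nr$.
\end{proof}

\section{Conclusions}

For $k$-sparse binary data, and for weights and accuracy that are polynomially
bounded in $k$, the count-min sketch size needed to represent a linear function
also suffices, up to a constant factor, to learn it in polynomial time. No
assumption on the data distribution and no knowledge of the hash functions is
needed. The learner succeeds by finding a space that nearly contains the
features, although it cannot identify them.

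Several questions remain. Our exponent grows with $\log(W/\eps)/\log k$, and we
do not know whether time $\mathrm{poly}(k,W,1/\eps)$ is possible at the optimal
sketch size for all parameters. The proof uses the additivity of the counters,
and the fact that an empty bucket certifies the absence of a feature. It
therefore does not cover the Boolean sketch of~\cite{DLST}, signed hashing or
Gaussian projections. Finally, it is open whether gradient descent on a standard
network of polynomial size has a similar guarantee.

\end{document}
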